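# Almost All Models in a Rashomon Set Overfit Equally

Claude

*Autonomous unpublished manuscript*

***Abstract*—The *empirical Rashomon set* collects the models whose loss on a dataset is at most $\epsilon$. Its members are commonly regarded as statistically indistinguishable. However, they are selected by the same data on which they are compared. When the set occupies a fraction $e^{-d}$ of the model class, its members can overfit by $\sqrt{d/n}$. We prove that this error is almost entirely shared. For every model class, bounded loss, and data distribution, and for most sample sizes $n$ and parameters $\epsilon$, two random members have the same generalization gap up to $O\big(\sqrt{\log d/n}+d\log d/n\big)$. If the set does overfit by order $\sqrt{d/n}$, the logarithms disappear and the Rashomon effect is inevitable: a constant fraction of pairs disagree on a constant fraction of the population, while their population losses differ by $O(n^{-1/2}+d/n)$. For $d\le\sqrt n$, no test can order these pairs using a small multiple of $n$ fresh samples. We show that this rate is optimal, and that exceptional values of both $n$ and $\epsilon$ must be allowed.**

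## I. Introduction

Breiman [1] gave the name *Rashomon effect* to the coexistence of very different models with the same predictive performance. In practice, such models are found by fixing a parameter $\epsilon$ and enumerating or sampling the models with empirical loss at most $\epsilon$ [2], [3]. Their disagreements are then read as evidence that individual decisions are arbitrary [4]. This reading assumes that the models are equally good on the population.

Monteiro Paes, Cruz, Calmon, and Diaz [5] observed that this assumption had no theoretical support. They asked whether the Rashomon effect is inevitable and how $\epsilon$ should be chosen. They showed that $n$ test samples cannot order two classifiers whose *population* losses lie in a window of width about $n^{-1/2}$. They also determined when the individual confidence intervals of models in an empirical Rashomon set overlap.

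Two difficulties remain. First, an individual confidence interval is not valid for a model selected by the data. If the empirical Rashomon set has relative volume $e^{-d}$, selection can bias the loss by $\sqrt{d/n}$, which is $\sqrt d$ times the threshold of indistinguishability. Equal empirical losses therefore appear to say little about population losses. Second, indistinguishable models may be near-copies of one another, in which case there is no multiplicity.

We address both difficulties without structural assumptions on the class or the distribution. Our main finding is that the selection bias is nearly the same for almost all members of the set, so it cancels in comparisons. We also show that a bias of order $\sqrt{d/n}$ forces the members to disagree.

**Related work.** PAC-Bayesian bounds [6] and uniform convergence bounds for Rashomon sets [2], [3] control each generalization gap separately. For differences of gaps they give $\sqrt{d/n}$, which is the best general bound we know of. Confidence sets for the best model [7] and simultaneous bounds for Rashomon sets [8] concern coverage, and do not show that the retained models are tied.

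Theisen, Klusowski, and Mahoney [9] observed that the test errors of random interpolating classifiers concentrate. They analyzed equicorrelated data and conjectured a more general statement. Jordan [10] found empirically that retrained networks vary much less in population loss than in test loss. Concentration of the risk of a single estimator is known under convexity or curvature conditions [11], [12]. Our results need no such conditions, although they do not cover the interpolating regime of [9].

Our proofs use several existing ideas. The principle that convexity yields concentration at most parameter values comes from spin glass theory [13]. The convex functional we use is a shortfall risk [14]. We compare sample sizes by a Lindeberg-type expansion [15] and bound gaps by a leave-one-out argument [16]. For tempered posteriors, a relation between overfitting and the variability of predictions is due to Watanabe [17].

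### A. Setup & notation

Let $\mathcal H$ be a model class with a probability measure $\pi$ chosen independently of the data, for example the uniform measure on a finite class. Let $\ell(h,z)\in[0,1]$ be a jointly measurable loss, and let $Z_1,Z_2,\dots$ be i.i.d. with law $P$. The population loss, empirical loss, and generalization gap are
$$L(h)=\mathbb E\,\ell(h,Z),\qquad \hat L(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i),\qquad G(h)=L(h)-\hat L(h).$$
The *disagreement* of two models is $\rho(h,h')=\mathbb E|\ell(h,Z)-\ell(h',Z)|$. For binary classifiers under the 0-1 loss, it is the probability that their predictions differ.

**Definition 1** (Empirical Rashomon set and ratio, [2], [3])**.** We write
$$\hat{\mathcal R}(\epsilon)=\{h:\hat L(h)\le\epsilon\},\qquad V(\epsilon)=\pi\big(\hat{\mathcal R}(\epsilon)\big).$$
When $V(\epsilon)>0$, let $\mu_\epsilon$ be $\pi$ conditioned on $\hat{\mathcal R}(\epsilon)$. Fractions of models and of pairs refer to $\mu_\epsilon$ and $\mu_\epsilon\otimes\mu_\epsilon$.

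**Definition 2** (Typical pair)**.** Fix an integer $N\ge2$, a real number $d\ge2$, and a bounded interval $I$ of length
$$w\ge\frac{\sqrt d+\log N}{\sqrt N}.\tag{1}$$
Independently draw $n$ uniformly from $\{N,\dots,2N-1\}$, $\epsilon$ uniformly from $I$, and the data. If $V(\epsilon)>0$, draw $h,h'$ independently from $\mu_\epsilon$. We call $(h,h')$ a *typical pair*.

By Markov's inequality, a statement that holds with high probability in this experiment also holds with high probability at most fixed values of $(n,\epsilon)$.

### B. Overview of main results

Section II recalls what fresh data can resolve. Sections III and IV contain the main theorems, and Section V applies them to the choice of $\epsilon$. All proofs are in the appendices. Our **main contributions** are:

- We prove that a typical pair has equal generalization gaps up to $O(\sqrt{\log d/N}+d\log d/N)$, for every class and distribution (Theorem 1).
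- We prove that every Rashomon set that overfits by order $\sqrt{d/N}$, apart from an event of small probability, contains many pairs that disagree substantially and are tied up to $O(N^{-1/2}+d/N)$ (Theorem 2).
- We prove a matching lower bound, and show that nothing better than $\sqrt{d/N}$ holds if either $n$ or $\epsilon$ is fixed (Theorem 3).

## II. Model comparison via fresh data

Following [5], we call two models indistinguishable when no test can decide which is better. We allow the test to see entire data points, so paired comparisons are included.

**Definition 3.** Models $h,h'$ are *$\alpha$-testing indistinguishable with $m$ samples* if there is a distribution $P'$ with the following properties. The value of $L(h)-L(h')$ under $P'$ is the negative of its value under $P$, and every test between $P^{\otimes m}$ and $P'^{\otimes m}$ has average error probability at least $\alpha$.

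A standard two-point argument gives the following criterion.

**Proposition 1.** *If $\rho(h,h')\ge\rho_0>0$ and $|L(h)-L(h')|\le t\le\rho_0^2/6$, then $h,h'$ are $\alpha$-testing indistinguishable with $m$ samples for $\alpha=\frac12-t\sqrt m/\rho_0$.*

To withstand a test set comparable in size to the training set, it thus suffices to have constant disagreement and population losses within $O(N^{-1/2})$.

## III. Model comparison via the training data

Hoeffding's inequality gives the classical bound
$$\Pr\big(V(\epsilon)\ge e^{-d},\ |G(h)|>u\big)\le 2e^{d-2Nu^2}.$$
Each gap is therefore $O(\sqrt{d/N})$, and this order can be attained. The difference of two gaps is much smaller.

**Theorem 1** (Shared overfitting)**.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that the following holds. Let*
$$t=C_\delta\left(\sqrt{\frac{\log d}{N}}+\frac{d\log d}{N}\right).\tag{2}$$
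*With probability at least $1-\delta$, either $V(\epsilon)<e^{-d}$ or a typical pair satisfies at least one of the following:*

1) *Neither model overfits: $|G(h)|+|G(h')|\le t$.*
2) *The models are tied: $|L(h)-L(h')|+|\hat L(h)-\hat L(h')|\le t$.*

*In both cases,*
$$\Big|\big(L(h)-L(h')\big)-\big(\hat L(h)-\hat L(h')\big)\Big|\le t.\tag{3}$$

For $d$ up to about $\sqrt N$, the data that selected the models thus compare them as accurately as a worst-case bound for a fresh test set would allow, apart from logarithms. The intervals used in [5] may all miss the population losses, but almost all of them miss by nearly the same amount.

*Remark 1.* The idea of the proof is as follows. Write $\hat L=L-sX$ with $s=n^{-1/2}$, and regard $s$ as a free parameter. The function $\int(\epsilon-L+sX)_+\,d\pi$ is convex in $(s,\epsilon)$, so its level curves are concave. The slope of a level curve is minus the mean of $X$ over the Rashomon set. If the empirical losses in the set are close together and $X$ varies across it, the curve has a sharp corner. The total change of slope is limited, so such corners are rare. Finally, changing $n$ changes $s$ while nearly preserving the law of $X$. The third-order error in this last step produces the term $d/N$.

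## IV. Rashomon effect inevitability under overfitting

We now consider sets whose gaps reach the classical bound, up to a constant factor.

**Definition 4.** For $\theta\in(0,1)$, the set $\hat{\mathcal R}(\epsilon)$ is *$\theta$-overfitted* if $V(\epsilon)\ge e^{-d}$ and at least a fraction $\theta$ of its models have $G\ge\theta\sqrt{d/N}$.

The second condition is automatic when $\epsilon$ lies at least $\theta\sqrt{d/N}$ below the best population loss.

**Theorem 2** (Inevitability)**.** *For all $\theta,\delta\in(0,1)$ there is $c>0$, depending only on $\theta$ and $\delta$, such that the following holds whenever $1/c\le d\le cN$. With probability at least $1-\delta$ over $n$, $\epsilon$, and the data, either $\hat{\mathcal R}(\epsilon)$ is not $\theta$-overfitted or both of the following hold:*

1) *At least a fraction $1-\delta$ of its pairs satisfy*
$$|L(h)-L(h')|\le\frac1c\left(\frac1{\sqrt N}+\frac dN\right).\tag{4}$$
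2) *At least a fraction $c$ of its pairs satisfy both (4) and $\rho(h,h')\ge c$.*

Suppose that $d\le\sqrt N$ and $N$ is large. By Proposition 1, for every $\alpha<1/2$ the pairs in part 2 are $\alpha$-testing indistinguishable with $c'N$ samples, where $c'$ depends only on $\alpha,\theta,\delta$. These pairs disagree on a constant fraction of the population, and a test set proportional to the training set cannot choose between them.

The next result shows that the rate and the quantifiers cannot be improved.

**Theorem 3** (Optimality)**.** *There is an absolute constant $c>0$ such that the following holds for $N\ge1/c$ and $\log^2N\le d\le cN$. Say that $(n,\epsilon)$ has spread $u$ if, with probability at least $0.99$ over the data, $\hat{\mathcal R}(\epsilon)$ is $c$-overfitted and at least a fraction $c$ of its pairs satisfy*
$$\min\{|L(h)-L(h')|,\ |G(h)-G(h')|\}\ge cu.$$
*There is an interval $I$ satisfying (1) for which each of the following holds for some $(\mathcal H,\pi,\ell,P)$:*

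1) *Every $(n,\epsilon)$ with $N\le n<2N$ and $\epsilon\in I$ has spread $N^{-1/2}+d/N$.*
2) *For any one prescribed $n\in[N,2N)$, every $(n,\epsilon)$ with $\epsilon\in I$ has spread $\sqrt{d/N}$.*
3) *For one $\epsilon\in I$, every $(n,\epsilon)$ with $N\le n<2N$ has spread $\sqrt{d/N}$.*

Thus Theorem 2 is sharp up to constants, and Theorem 1 is sharp up to its logarithms. In particular, $d\asymp\sqrt N$ is the exact order up to which almost all pairs in an overfitted set must be tied within $O(N^{-1/2})$.

## V. Rashomon parameter selection

A Rashomon parameter should be large enough for the set to contain the best model, which can require a tolerance of order $\sqrt{d/N}$. The next rule uses this tolerance and still compares typical members at the finer resolution (2).

**Corollary 1.** *Let $\mathcal H$ be finite, let $\pi$ be uniform, and let $d=\log|\mathcal H|\ge2$. Put*
$$w_0=\frac{\sqrt{2d+2\log(4/\delta)}+\log N}{\sqrt N}.$$
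*Draw $n$ as in Definition 2, and set $\epsilon=\min_h\hat L(h)+\tau$ with $\tau$ independent and uniform on $[w_0,2w_0]$. With probability at least $1-\delta$, the set $\hat{\mathcal R}(\epsilon)$ contains every minimizer of $L$, and two independent uniform members satisfy (3), with $C_{\delta/4}$ in (2).*

This gives a valid form of the overlap rule of [5] for selected models. Draw the intervals $\hat L\pm t/2$ for the two sampled models. If the intervals are disjoint, the empirical order is the population order. If they overlap, the population losses differ by at most $2t$.

## VI. Concluding remarks and limitations

The belief that an empirical Rashomon set consists of indistinguishable models has a distribution-free basis. For typical members, either the empirical losses are accurate or the models are tied on the population. When overfitting reaches the classical rate, many tied models also disagree.

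Our guarantees concern models sampled from the set. They do not apply to a model found by searching it, such as the fairest one. They are uninformative when $d$ is of order $N$, and the constants have not been optimized. We do not know whether the logarithms in Theorem 1 are necessary. The examples in Theorem 3 use real-valued losses, so it also remains open whether the term $d/N$ is needed for the 0-1 loss.

## References

[1] L. Breiman, "Statistical modeling: The two cultures," *Statistical Science*, 2001.

[2] L. Semenova, C. Rudin, and R. Parr, "On the existence of simpler machine learning models," *ACM FAccT*, 2022.

[3] A. Fisher, C. Rudin, and F. Dominici, "All models are wrong, but many are useful," *JMLR*, 2019.

[4] C. Marx, F. Calmon, and B. Ustun, "Predictive multiplicity in classification," *ICML*, 2020.

[5] L. Monteiro Paes, R. Cruz, F. P. Calmon, and M. Diaz, "On the inevitability of the Rashomon effect," *IEEE ISIT*, 2023.

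[6] D. McAllester, "Some PAC-Bayesian theorems," *Machine Learning*, 1999.

[7] I. Kim and A. Ramdas, "Locally minimax optimal confidence sets for the best model," arXiv:2503.21639.

[8] G. Cui and Y. Yang, "Model selection and averaging: Signal strength, ordering, and oracle risks," arXiv:2611.29189.

[9] R. Theisen, J. M. Klusowski, and M. W. Mahoney, "Good classifiers are abundant in the interpolating regime," *AISTATS*, 2021.

[10] K. Jordan, "On the variance of neural network training with respect to test sets and distributions," *ICLR*, 2024.

[11] S. Chatterjee, "A new perspective on least squares under convex constraint," *Annals of Statistics*, 2014.

[12] S. van de Geer and M. J. Wainwright, "On concentration for (regularized) empirical risk minimization," *Sankhyā A*, 2017.

[13] S. Ghirlanda and F. Guerra, "General properties of overlap probability distributions in disordered spin systems," *Journal of Physics A*, 1998.

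[14] H. Föllmer and A. Schied, "Convex measures of risk and trading constraints," *Finance and Stochastics*, 2002.

[15] S. Chatterjee, "A generalization of the Lindeberg principle," *Annals of Probability*, 2006.

[16] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, 2002.

[17] S. Watanabe, "Equations of states in singular statistical estimation," *Neural Networks*, 2010.

## Appendix A. Smoothed Rashomon sets

The symbols $C$, $\lesssim$, and $\asymp$ involve absolute constants, and $\nu(u)$ means $\int u\,d\nu$. We may assume that the left endpoint of $I$ is at most 1. Otherwise $\mu_\epsilon=\pi$ and $\mathbb E\,G(h)^2\le1/N$, and Theorems 1 and 2 follow from Markov's inequality.

Put $\xi_i=L-\ell(\cdot,Z_i)$ and $X_n=n^{-1/2}\sum_{i\le n}\xi_i=\sqrt n\,G$. The $\xi_i$ are i.i.d. centered functions on $\mathcal H$, bounded by 1. Fix $\Lambda\ge1$ and set
$$\kappa=\Lambda\sqrt d,\qquad K=\kappa\sqrt N.$$
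Throughout this appendix we assume $K\le N$.

The function $\psi(x)=\log(1+e^x)$ satisfies
$$0<\psi''\le\psi',\qquad|\psi'''|\le\psi',\qquad\psi'\le\psi\le(2+x_+)\psi'.\tag{5}$$
For bounded measurable $f:\mathcal H\to\mathbb R$, define
$$W_f(\epsilon)=\frac1K\int\psi\big(K(\epsilon-f)\big)d\pi,\qquad d\nu_\epsilon=\frac{\psi'(K(\epsilon-f))}{W_f'(\epsilon)}\,d\pi,$$
$$A=W_f/W_f',\qquad B=W_f''/W_f'.$$
Primes on $W_f$ and $A$ denote derivatives in $\epsilon$. We have $A'=1-AB$ and $A\ge1/K$. If $f\ge0$ and $\epsilon\le1$, then (5) gives $A\le3$.

Unless stated otherwise, $f=\hat L$. The measure $\nu_\epsilon$ is a smoothed version of $\mu_\epsilon$, and $A$ measures how far its models lie below $\epsilon$. We call $D=\sqrt N A$ the *depth*. The models $g,g'$ are independent draws from $\nu_\epsilon$. Expectations include $n$ and $\epsilon$ unless these are explicitly fixed.

Call $\epsilon$ *regular* if $V(\epsilon+x)\le e^{Kx/2}V(\epsilon)$ for all $x\ge0$.

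**Lemma 1.** *The probability that $V(\epsilon)\ge e^{-d}$ and $\epsilon$ is not regular is at most $4/\Lambda$. If $\epsilon$ is regular and $a\ge0$, then*
$$\mu_\epsilon\le6\nu_\epsilon,\qquad\mu_\epsilon(\epsilon-\hat L)\le3A,\tag{6}$$
$$\nu_\epsilon(\hat L>\epsilon+a)\le4e^{-Ka/2},\qquad\nu_\epsilon\le2e^{Ka/2}\mu_{\epsilon+a}\ \text{ on }\hat{\mathcal R}(\epsilon+a).\tag{7}$$

*Proof.* On the interior of the half-line $\{V\ge e^{-d}\}$, the Stieltjes measure of $\log V$ has mass at most $d$. Its maximal function exceeds $K/2$ at every irregular point of the half-line. By the Hardy–Littlewood inequality, these points have Lebesgue measure at most $4d/K\le4w/\Lambda$.

Now let $\epsilon$ be regular. Since $\psi'(x)\le e^x$,
$$\int_{\hat L>\epsilon+a}\psi'\big(K(\epsilon-\hat L)\big)d\pi\le\int_a^\infty Ke^{-Kx}V(\epsilon+x)\,dx\le2e^{-Ka/2}V(\epsilon).$$
Also $1/2\le\psi'\le1$ on $[0,\infty)$. Hence $V(\epsilon)/2\le W'_{\hat L}(\epsilon)\le3V(\epsilon)$. The four inequalities follow from these bounds, regularity, and $\psi(x)\ge x_+$. □

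We next derive a leave-one-out inequality that will be used twice. Fix $n$ and $\epsilon$. For $\tau\in[0,1]$, let $f_\tau=\hat L+(1-\tau)\xi_n/n$. Then $0\le f_\tau\le1$, $f_1=\hat L$, and $f_0$ is independent of $Z_n$. Write $\nu_\tau,A_\tau,B_\tau$ for the quantities defined by $f_\tau$.

Let $\chi:\mathbb R\to[-1,1]$ be Lipschitz. Let $\Theta\ge0$ be a bounded functional of $f$ such that $\Theta_\tau=\Theta(f_\tau)$ is Lipschitz in $\tau$. Put
$$u_\tau=\xi_n\,\chi(L-f_\tau),\qquad\omega_\tau=\iint|u_\tau(g)-u_\tau(g')|\,d\nu_\tau\,d\nu_\tau.$$
We claim that
$$\mathbb E\big[\Theta_1\,\nu_1\big(G\chi(G)\big)\big]\le\int_0^1\mathbb E\left[\Big|\frac{d\Theta_\tau}{d\tau}\Big|+\frac{\Theta_\tau}{n}\Big(\operatorname{Lip}\chi+\min\{2B_\tau,K\omega_\tau\}\Big)\right]d\tau.\tag{8}$$
Indeed, $\mathbb E[\Theta_\tau\nu_\tau(u_\tau)]$ vanishes at $\tau=0$ by independence. At $\tau=1$ it equals the left side, by symmetry of the sample. The logarithmic derivative of $\psi'(K(\epsilon-f_\tau))$ in $\tau$ is $z=(\psi''/\psi')K\xi_n/n$, which satisfies $|z|\le K/n$ and $\nu_\tau(|z|)\le B_\tau/n$. Differentiating the measure $\nu_\tau$ contributes $\nu_\tau\big((u_\tau-\nu_\tau(u_\tau))z\big)$, whose absolute value is at most $\min\{2B_\tau,K\omega_\tau\}/n$. The product rule gives (8).

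**Lemma 2.** $\mathbb E\big[\min\{D,1\}\,|X_n(g)|\big]\le C$.

*Proof.* Let $a_0=N^{-1/2}$ and $\Theta=\min\{A,a_0\}$. Let $\chi(y)$ be $y/a_0$ clipped to $[-1,1]$. Direct differentiation gives $|dA_\tau/d\tau|\le(1+A_\tau B_\tau)/n$. The integrand in (8) is therefore at most $(2+3\Theta_\tau B_\tau)/n$.

Put $\Phi(x)=\int_0^x\min\{1,a_0/y\}\,dy$. For any $f\ge0$, the identity $AB=1-A'$ gives
$$\int_I\Theta B\,d\epsilon=\int_I\Phi'(A)(1-A')\,d\epsilon\le w+\Phi(3)\lesssim w,$$
where the last step uses (1). Averaging (8) over $n$ and $\epsilon$ yields $\mathbb E[\Theta\,\nu_\epsilon(G\chi(G))]\lesssim1/N$. Since $|y|\le y\chi(y)+a_0$, we obtain $\mathbb E[\Theta|G(g)|]\lesssim1/N$. Multiplying by $\sqrt{Nn}\le\sqrt2N$ proves the lemma. □

**Lemma 3.** *Let $F$ be a $C^3$ functional on bounded measurable functions on $\mathcal H$, with the supremum norm. Suppose its first derivative is integration against a density and its third derivative has norm at most $M_3$. Then, for fixed $m<n$,*
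$$|\mathbb EF(X_n)-\mathbb EF(X_m)|\le2M_3\,(n-m)\,m^{-3/2}.$$

*Proof.* Let $Y_\tau=\sum_{i\le n}a_i\xi_i$, where $a_i\ge0$ and $a_i^2=(1-\tau)\mathbb 1_{\{i\le m\}}/m+\tau/n$. Let $\xi_0$ be an independent copy of $\xi_1$, and put $T_\tau=\mathbb EF''(Y_\tau)[\xi_0,\xi_0]$.

Expand $F'(Y_\tau)[\xi_i]$ around $Y_\tau-a_i\xi_i$. The constant term has mean zero, and the remainder is at most $M_3a_i^2/2$. In the expectation of the linear term we may replace the two arguments $\xi_i$ by $\xi_0$. Moving the base point back to $Y_\tau$ then costs at most $M_3a_i^2$. Thus
$$\big|\mathbb EF'(Y_\tau)[\xi_i]-a_iT_\tau\big|\le\tfrac32M_3a_i^2.$$
Since $\sum_ia_i^2=1$, the terms containing $T_\tau$ cancel in the derivative of $\mathbb EF(Y_\tau)$, and
$$\Big|\frac d{d\tau}\mathbb EF(Y_\tau)\Big|\le\frac{M_3}2\sum_i\Big|\frac d{d\tau}a_i^3\Big|.$$
Each $a_i$ is monotone. The integral of the sum is therefore $m(m^{-3/2}-n^{-3/2})+(n-m)n^{-3/2}\le\frac52(n-m)m^{-3/2}$. □

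Fix a smooth, odd, nondecreasing, 1-Lipschitz function $\phi_1$ that is the identity on $[-1,1]$ and is constant on $[2,\infty)$. Put $\phi_\Gamma(x)=\Gamma\phi_1(x/\Gamma)$. The next lemma is the main step.

**Lemma 4.** *Let $\Gamma>0$, let $1\le k\le N/2$ be an integer, and let $\lambda=k/N$. There is a function $Q\ge0$ of $n$, $\epsilon$, and the data such that*
$$\iint\big|\phi_\Gamma(X_n(g))-\phi_\Gamma(X_n(g'))\big|\,d\nu_\epsilon\,d\nu_\epsilon\le Q+\frac{CD}\lambda,\tag{9}$$
$$\mathbb EQ\lesssim\lambda\Gamma\Big(1+\frac\Gamma{w\sqrt N}\Big)+\frac1{\sqrt N}\Big(\kappa+\frac1{\lambda\Gamma}\Big)^2.\tag{10}$$

*Proof.* Write $\phi=\phi_\Gamma$. Take a bounded function $X$, numbers $0<s<s'$, and $\alpha\in[0,1]$, and put $\Delta=s'-s$. Define $v_\alpha(p;X,s,s')$ as the solution $v$ of
$$W_{L-sX}(p+\alpha\Delta v)=W_{L-s'X}\big(p-(1-\alpha)\Delta v\big).\tag{11}$$
The solution exists and is unique because each $W_f$ increases strictly from $0$ to $\infty$. Geometrically, $-v$ is the slope of a chord of a level curve. Put
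$$U_\alpha(X;s,s')=\frac1w\int_I\phi\big(v_\alpha(p;X,s,s')\big)\,dp.$$
Let $s_m=m^{-1/2}$. We only use pairs $(s,s')=(s_{m+k},s_m)$ with $N/2\le m<2N$. For these pairs, $s'\asymp N^{-1/2}$ and $\Delta\asymp\lambda/\sqrt N$.

*Step 1: two chords bracket the gaps.* Define
$$v_+=v_0(\epsilon;X_n,s_n,s_{n-k}),\qquad v_-=v_1(\epsilon;X_n,s_{n+k},s_n),\qquad Q=\phi(v_+)-\phi(v_-).$$
With $x=K(\epsilon-\hat L)$, equation (11) for $v_+$ reads
$$\int\psi\big(x+K\Delta(X_n-v_+)\big)d\pi=\int\psi(x)\,d\pi.$$
Convexity gives $\psi(x+y)\ge\psi(x)+\psi'(x)y$, so $v_+\ge\nu_\epsilon(X_n)$. Since $\psi\ge0$, we also have $\psi(x+y)\ge\psi'(x)y_+$. Therefore
$$\nu_\epsilon\big((X_n-v_+)_+\big)\le A/\Delta\lesssim D/\lambda.$$
The equation for $v_-$ has the same form, with $v_--X_n$ in place of $X_n-v_+$. It gives $v_-\le\nu_\epsilon(X_n)$ and $\nu_\epsilon((v_--X_n)_+)\lesssim D/\lambda$. Hence $Q\ge0$, and the mean distance of $\phi(X_n)$ from $[\phi(v_-),\phi(v_+)]$ is at most $CD/\lambda$. This proves (9).

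*Step 2: the parameter $\alpha$ matters little.* By (11),
$$\{p:v_\alpha(p)>y\}=\{p:v_0(p)>y\}-\alpha\Delta y.$$
Translating a set by $a$ changes the measure of its intersection with an interval by at most $|a|$. Since $\phi(v)=\phi(-\infty)+\int\phi'(y)\mathbb 1_{\{v>y\}}dy$, it follows that
$$|U_\alpha-U_{1/2}|\le\frac1w\int\phi'(y)\frac{\Delta|y|}2\,dy\le\frac{2\Delta\Gamma^2}w.\tag{12}$$

*Step 3: $U_{1/2}$ is smooth in $X$.* Put $r=\Delta v_{1/2}/2$. Equation (11) becomes $\int\psi(y_1)d\pi=\int\psi(y_2)d\pi$, where
$$y_1=K(p+r-L+sX),\qquad y_2=K(p-r-L+s'X).$$
By the implicit function theorem, $r$ is smooth in $X$, and its first derivative is integration against a density. Let $S=\int(\psi'(y_1)+\psi'(y_2))d\pi$. When the equation is differentiated $j$ times in $X$, the derivative $r^{(j)}$ appears with coefficient $KS$. By (5), the integrals of $\psi''$ and $|\psi'''|$ at $y_1,y_2$ each sum to at most $S$.

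The first differentiation gives $\|r'\|\le s'$, and hence $\|y_i'\|\le2Ks'$. The second gives $K\|r''\|\le(2Ks')^2$. The third gives $K\|r'''\|\le(2Ks')^3+3(2Ks')K\|r''\|$. Thus
$$\|v_{1/2}^{(j)}\|\lesssim K^{j-1}s'^j/\Delta,\qquad j=1,2,3.$$
Since $|\phi^{(j)}|\lesssim\Gamma^{1-j}$, the chain rule yields
$$\|U_{1/2}'''\|\lesssim\frac{s'^3}\Delta\Big(K+\frac1{\Delta\Gamma}\Big)^2.\tag{13}$$

*Step 4: summation over sample sizes.* For fixed $m$, put $u_m=\mathbb E\,U_{1/2}(X_m;s_{m+k},s_m)$. Then $|u_m|\le2\Gamma$. By (12), for fixed $n$,
$$\mathbb E[Q\mid n]\le\mathbb E\,U_{1/2}(X_n;s_n,s_{n-k})-u_n+\frac{C\lambda\Gamma^2}{w\sqrt N}.$$
Replacing $X_n$ by $X_{n-k}$ turns the first term into $u_{n-k}$. By Lemma 3, (13), and $kN^{-3/2}\asymp\Delta$, this replacement costs at most $CN^{-1/2}(\kappa+1/(\lambda\Gamma))^2$. Finally, the sum telescopes:
$$\frac1N\sum_{n=N}^{2N-1}(u_{n-k}-u_n)\le4\lambda\Gamma.$$
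This proves (10). □

**Lemma 5.** *Let $1/\kappa\le b\le1$ and $J=\lceil\log_2(2b\kappa)\rceil$. For every $\delta\in(0,1)$, there is $C_{\delta,\Lambda}$ such that*
$$\Pr\left(D\le b,\ |G(g)-G(g')|>C_{\delta,\Lambda}\Big(\sqrt{\frac JN}+\frac{Jd}N\Big)\right)\le\delta.$$

*Proof.* By Lemma 2, there is $M=C/\delta\ge1$ such that the event
$$\mathcal A=\big\{\min\{D,1\}\max\{|X_n(g)|,|X_n(g')|\}\le M\big\}$$
has probability at least $1-\delta/2$. Since $D\ge1/\kappa$, the event $\{D\le b\}$ is the disjoint union of
$$\mathcal A_j=\{D\le b,\ 2^{j-1}\le\kappa D<2^j\},\qquad1\le j\le J.$$
Apply Lemma 4 with
$$\Gamma_j=M\kappa2^{1-j},\qquad k_j=\Big\lceil\frac{N2^j}{16\kappa\sqrt J}\Big\rceil.$$
The inequalities $2^J\le4\kappa\le4\sqrt N$ give $k_j\le N/2$ and $\lambda_j\asymp2^j/(\kappa\sqrt J)$. Consequently $\lambda_j\Gamma_j\asymp M/\sqrt J$ and $1/(\lambda_j\Gamma_j)\lesssim\kappa$. Also $\Gamma_j/(w\sqrt N)\le M\Lambda$, and $D/\lambda_j\lesssim\sqrt J$ on $\mathcal A_j$.

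On $\mathcal A\cap\mathcal A_j$, the map $\phi_{\Gamma_j}$ fixes both $X_n(g)$ and $X_n(g')$. Summing (9) and (10) over $j$ gives
$$\mathbb E\big[\mathbb 1_{\mathcal A\cap\{D\le b\}}|X_n(g)-X_n(g')|\big]\le\sum_{j=1}^J\big(\mathbb EQ_j+C\sqrt J\Pr(\mathcal A_j)\big)\lesssim M^2\Lambda\sqrt J+\frac{J\Lambda^2d}{\sqrt N}.$$
Markov's inequality and $G=X_n/\sqrt n$ finish the proof. □

## Appendix B. Indistinguishability and inevitability

### A. Proof of Proposition 1

Let $u=\ell(h,\cdot)-\ell(h',\cdot)$ and $\bar u=\mathbb Eu$. Then $\operatorname{Var}u\ge\rho_0^2-t^2\ge3\rho_0^2/4$. Define
$$\frac{dP'}{dP}=1-\frac{2\bar u\,(u-\bar u)}{\operatorname{Var}u}.$$
This is a probability density because $|u-\bar u|\le2$ and $t\le\rho_0^2/6$. The mean of $u$ under $P'$ is $-\bar u$. Moreover,
$$D_{\rm KL}(P'\|P)\le\chi^2(P'\|P)=\frac{4\bar u^2}{\operatorname{Var}u}\le\frac{6t^2}{\rho_0^2}.$$
By Pinsker's inequality, the total variation distance between the $m$-fold products is at most $\sqrt{3m}\,t/\rho_0$. The optimal average error is half of one minus this distance. □

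### B. Proof of Theorem 1

Take $\Lambda=8/\delta$. If $K>N$, then $d/N>\Lambda^{-2}$, and the claim is trivial once $C_\delta$ is large enough that $t\ge2$. Assume $K\le N$.

By Lemma 1, at a cost of $\delta/2$ in probability we may restrict to regular $\epsilon$. There $\mu_\epsilon\otimes\mu_\epsilon\le36\,\nu_\epsilon\otimes\nu_\epsilon$. For a suitable $M$ depending only on $\delta$, and $C_\delta$ large enough, each of the following fails at a regular $\epsilon$ with probability at most $\delta/6$.

- If $D>1$, then $|G(h)|+|G(h')|\le M/\sqrt N$. This follows from Lemma 2.
- If $D\le1$, then $|\hat L(h)-\hat L(h')|\le M/\sqrt N$. This follows from (6).
- If $D\le1$, then $|G(h)-G(h')|\le t/2$. This is Lemma 5 with $b=1$, for which $J=O_\delta(\log d)$.

Choose $C_\delta$ so that also $t\ge4M/\sqrt N$. Then $D>1$ gives the first alternative of the theorem, and $D\le1$ gives the second. □

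### C. Proof of Theorem 2

Let $\gamma=\theta\sqrt{d/N}$, and let $\mathcal O$ be the event that the set is $\theta$-overfitted. The notation $o(1)$ refers to the limit $d\to\infty$, $d/N\to0$ with all named constants fixed. It is uniform over classes, losses, distributions, and intervals. For fixed $\Lambda$, the condition $K\le N$ eventually holds in this limit.

*Step 1: population losses are tied.* We claim that for every $\delta'>0$ there is $C'=C'(\theta,\delta')$ such that, eventually,
$$\Pr\big(\mathcal O,\ |L(h)-L(h')|>C'(N^{-1/2}+d/N)\big)\le\delta'.\tag{14}$$
Take $\Lambda=16/\delta'$ and restrict to regular $\epsilon$, at a cost of $\delta'/4$. On $\mathcal O$, (6) gives $\nu_\epsilon(|X_n|)\ge\theta^2\sqrt d/6$. By Lemma 2, outside a further event of probability $\delta'/4$,
$$\min\{D,1\}\le b:=\frac{C}{\theta^2\delta'\sqrt d}.$$
Eventually $b<1$, so $D\le b$. For this $b$, the number $J$ in Lemma 5 depends only on $\theta$ and $\delta'$. Lemma 5 and (6) now bound $|G(h)-G(h')|$ and $|\hat L(h)-\hat L(h')|$ as in the preceding proof. This gives (14).

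For Steps 2 and 3, fix $\Lambda=32/\delta$. We will use that
$$|G(g)-G(g')|/\gamma\to0\quad\text{in probability.}\tag{15}$$
To see this, take $b=M'/\sqrt d$ with $M'\ge1$ fixed. On $\{D\le b\}$, (15) follows from Lemma 5, since $J$ is bounded and $N^{-1/2}+d/N=o(\gamma)$. On the complement, Lemma 2 gives $\mathbb E[\mathbb 1_{\{D>b\}}|G(g)|]\le C\gamma/(\theta M')$. Since $M'$ is arbitrary, (15) follows.

*Step 2: overfitting forces disagreement under $\nu_\epsilon$.* Let $\bar\rho=\iint\rho\,d\nu_\epsilon\,d\nu_\epsilon$, viewed as a functional of $f$. We claim that for fixed $M\ge1$,
$$\Pr\big(\bar\rho\le e^{-2M},\ G(g)\ge\gamma/2\big)\le\frac{C\Lambda}{\theta M}+o(1).\tag{16}$$
Apply (8) with $\chi(y)$ equal to $2y/\gamma$ clipped to $[0,1]$. Take $\Theta=1$ when $\bar\rho\le e^{-2M}$ and $\Theta=0$ when $\bar\rho\ge e^{-M}$, with $\Theta$ affine in $\log\bar\rho$ in between.

The log-density of $\nu_\tau$ is $(2K/n)$-Lipschitz in $\tau$. Hence $|d\Theta_\tau/d\tau|\le4K/(nM)$, and the measures $\nu_\tau$ are within a factor $e^2$ of one another. To bound $\omega_\tau$, note that
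$$|u_\tau(g)-u_\tau(g')|\le|\xi_n(g)-\xi_n(g')|+|\chi(G(g))-\chi(G(g'))|+\frac4{\gamma n}.$$

For the first term, $\Theta_\tau>0$ implies $\bar\rho(f_0)\le e^{4-M}$. Replace $\nu_\tau$ by its value at $\tau=0$, losing a constant factor, and integrate over the independent sample $Z_n$. For fixed $g,g'$ we have $\mathbb E|\xi_n(g)-\xi_n(g')|\le2\rho(g,g')$. This term therefore contributes at most $Ce^{-M}$ to $\mathbb E[\Theta_\tau\omega_\tau]$.

For the second term, replace $\nu_\tau$ by its value at $\tau=1$. By (15), its contribution is $o(1)$ after averaging over $n$ and $\epsilon$. The third term is also $o(1)$. Thus (8) gives
$$\frac\gamma2\Pr\big(\bar\rho\le e^{-2M},\ G(g)\ge\gamma/2\big)\le\frac{CK}N\Big(\frac1M+o(1)\Big)+\frac2{\gamma N}.$$
Since $K/(N\gamma)=\Lambda/\theta$ and $\gamma^2N=\theta^2d$, this proves (16).

*Step 3: return to the Rashomon set.* Choose $M$ so that the first term on the right of (16) is at most $\delta/48$. Define $R$ by $e^{-R/2}=e^{-2M}/16$. Put $a=R/K$ and $\epsilon_1=\epsilon-a$. The preceding results also apply to $\epsilon_1$, which is uniform on $I-a$.

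Remove the following events from $\mathcal O$, in order.

- $V(\epsilon_1)<e^{-d}$. On $\mathcal O$, this has probability at most $a/w=o(1)$.
- Either $\epsilon$ or $\epsilon_1$ is irregular. This has probability at most $8/\Lambda=\delta/4$.
- More than a fraction $\theta e^{-R/2}/2$ of the pairs in $\hat{\mathcal R}(\epsilon)$ have gaps differing by more than $\gamma/2$. By (6) and (15), this has probability $o(1)$.

On the remaining event, $\mu_\epsilon(G\ge\gamma)\ge\theta$ implies $\mu_\epsilon(G<\gamma/2)\le e^{-R/2}/2$. Regularity of $\epsilon_1$ gives $\mu_{\epsilon_1}\le e^{R/2}\mu_\epsilon$. Hence $\mu_{\epsilon_1}(G\ge\gamma/2)\ge1/2$, and $\nu_{\epsilon_1}(G\ge\gamma/2)\ge1/12$.

By (16), outside a further event of probability $\delta/4+o(1)$, the value of $\bar\rho$ at $\epsilon_1$ exceeds $e^{-2M}$. Applying (7) at $\epsilon_1$ then gives
$$e^{-2M}<4e^R\iint\rho\,d\mu_\epsilon\,d\mu_\epsilon+8e^{-R/2}.$$
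The mean disagreement under $\mu_\epsilon$ is therefore at least $2c_1$, where $c_1=e^{-2M-R}/16$. Since $\rho\le1$, at least a fraction $c_1$ of pairs have $\rho\ge c_1$.

Finally, use (14) with $\delta'=\frac\delta4\min\{\delta,c_1/2\}$. By Markov's inequality, outside an event of probability $\delta/4$, at most a fraction $\min\{\delta,c_1/2\}$ of pairs violate the loss bound in (14). The total discarded probability is $3\delta/4+o(1)$. Both conclusions follow for sufficiently small $c$. □

### D. Proof of Corollary 1

By Hoeffding's inequality, $\max_h|G(h)|\le w_0/2$ with probability at least $1-\delta/2$. On this event, every minimizer of $L$ has empirical loss at most $\min_h\hat L(h)+w_0$, so it belongs to the set.

On the same event, $\epsilon$ lies in the deterministic interval
$$I=\big[\min L+w_0/2,\ \min L+5w_0/2\big],$$
and its conditional density given $n$ and the data is at most twice the uniform density on $I$. The interval satisfies (1). The set is nonempty, so $V(\epsilon)\ge e^{-d}$. Theorem 1 with $\delta/4$ bounds the remaining failure probability by $\delta/2$. □

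## Appendix C. Optimality

We prove Theorem 3 with losses in $[-4,4]$ and then apply the map $\ell\mapsto(\ell+4)/8$. Put
$$R=256,\qquad d_0=\frac d{4R},\qquad\eta=\sqrt{d_0/N},\qquad\beta=N\eta,\qquad I=[-R\eta,R\eta].$$
After rescaling, $I$ has length $2\sqrt{d/N}$, so (1) holds. By taking $c$ small, we may assume that $\eta$ is as small and $d_0$ as large as needed.

### A. A family of models

Define $\zeta:\mathbb Z_5\to\mathbb R$ by $\zeta(0)=2$ and $\zeta=-1/2$ elsewhere. Under the uniform law, its cumulant generating function is
$$H(y)=y^2/2+y^3/4+O(y^4).$$
Let $q=200N^2$. A data point $(z,U)$ is uniform on $\{1,\dots,q\}\times\mathbb Z_5$. A model is a triple $(p,\sigma,\omega)$ with $|p|\le1$, $|\sigma|\le3/2$, and $\omega\in\mathbb Z_5^q$. Its loss is $p-\sigma\zeta(\omega_z+U)$, so its population loss is exactly $p$.

Under each measure $\pi$ below, $\omega$ is uniform and independent of $(p,\sigma)$. With probability at least $0.99$, the sample values $z_1,\dots,z_n$ are distinct. Fix such a sample. Then, under $\pi$,
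$$G=\sigma\bar\zeta,\qquad\hat L=p-\sigma\bar\zeta,$$
where $\bar\zeta$ is the mean of $n$ independent copies of $\zeta$.

With $x=N/n\in[1/2,1]$, we have $\log\mathbb Ee^{\beta\sigma\bar\zeta}=d_0\,m_\sigma(x)$, where
$$m_\sigma(x)=\frac{H(\sigma\eta x)}{\eta^2x}=\frac{\sigma^2x}2+\frac{\eta\sigma^3x^2}4+O(\eta^2).$$
This expansion is uniform for $x\in[1/4,2]$ and $|\sigma|\le3/2$. It may be differentiated in either variable, since $H$ is analytic.

### B. Proof of Theorem 3, part 1

We construct two groups of models with opposite skewness. Their volumes will be comparable at every $(n,\epsilon)$, while their gaps differ by order $\eta^2$.

For $\iota\in\{-1,1\}$ and $y\in[1/4,2]$, the implicit function theorem gives $\sigma=\sigma(\iota,y)$ of sign $\iota$ with $m_\sigma'(y)=y/2$. It satisfies
$$\sigma^2=y-\iota\eta y^{5/2}+O(\eta^2).\tag{17}$$
Give $(p,\iota,y)$, for $|p|\le2R\eta$, a density proportional to
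$$\exp\big(\beta p+d_0[y^2/4-m_\sigma(y)]\big).\tag{18}$$

First allow $p$ to range over $\mathbb R$, and restrict (18) to $\{\hat L\le\epsilon\}=\{p\le\epsilon+G\}$. The result is a finite measure. Integrating out $p$ gives the factor $e^{\beta(\epsilon+G)}/\beta$, so this measure has the following description.

- After normalization, $\epsilon-\hat L$ is exponential with rate $\beta$.
- Given $(\iota,y)$, the $n$ copies of $\zeta$ are independent, each with its law tilted by $e^{\sigma\eta x\zeta}$.
- The unnormalized density of $(\iota,y)$ is
$$\frac{e^{\beta\epsilon}}\beta\,e^{d_0[y^2/4-m_\sigma(y)+m_\sigma(x)]}=\frac{e^{\beta\epsilon+d_0x^2/4}}\beta\,e^{-d_0(1/4+O(\eta))(x-y)^2}.\tag{19}$$

The equality in (19) holds because $u\mapsto u^2/4-m_\sigma(u)$ has derivative zero at $y$ and second derivative $1/2+O(\eta)$.

By (19), each sign $\iota$ has probability bounded below by an absolute constant, and $\mathbb E(y-x)^2\lesssim1/d_0$. Given $(\iota,y)$, the variance of $G$ is of order $1/N$. By (17), its conditional mean is
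$$\sigma H'(\sigma\eta x)=\sigma^2\eta x+\tfrac34\sigma^3\eta^2x^2+O(\eta^3)=\eta x^2-\tfrac14\iota\eta^2x^{7/2}+O\big(\eta|y-x|+\eta^3\big).$$
Since $\eta/\sqrt{d_0}=N^{-1/2}$, we obtain
$$G=\eta x^2-\tfrac14\iota\eta^2x^{7/2}+E,\qquad(\mathbb EE^2)^{1/2}\lesssim\eta^3+N^{-1/2}.\tag{20}$$
Moreover, $L=\epsilon+G-(\epsilon-\hat L)$, and the last term has mean $1/\beta=(Nd_0)^{-1/2}=o(N^{-1/2})$.

For $\epsilon\in I$, it follows that $|p|\le2R\eta$ with probability $1-o(1)$. Restoring this constraint therefore changes the normalized law by $o(1)$ in total variation, and the resulting law is $\mu_\epsilon$.

Since $m_\sigma\ge0$, the total mass of (18) is at most $4e^{(2R+1)d_0}/\beta$. By (19), the mass of the Rashomon set is at least a constant times $e^{-Rd_0}/(\beta\sqrt{d_0})$. Hence $V(\epsilon)\ge e^{-4Rd_0}=e^{-d}$. By (20), most models have $G\ge\eta/8$, so the set is $c$-overfitted.

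Let $C_1$ be a large absolute constant. If $\eta^2\ge C_1N^{-1/2}$, then (20) shows that, with probability bounded below, two independent models have opposite signs $\iota$ and gaps differing by a constant times $\eta^2$. If $\eta^2<C_1N^{-1/2}$, apply the Berry–Esseen theorem conditionally on $(\iota,y)$. It shows that two independent gaps differ by a constant times $N^{-1/2}$ with probability at least $1/2$.

In both cases, a constant fraction of pairs have gaps differing by a constant times $N^{-1/2}+d/N$. Their empirical losses differ by $o(N^{-1/2})$ in probability, so the same bound holds for their population losses. □

### C. Proof of Theorem 3, parts 2 and 3

For part 2, let $x=N/n$ for the prescribed $n$. Replace (18) by the density proportional to $\exp(\beta p-d_0m_\sigma(x))$ on $|p|\le2R\eta$ and $\sigma\in\{1/2,1\}$. The preceding calculation shows that, for every $\epsilon\in I$, we have $V(\epsilon)\ge e^{-d}$ and each value of $\sigma$ has probability $1/2+o(1)$ under $\mu_\epsilon$. It also gives $G=\sigma^2\eta x+o(\eta)$ and $\hat L=\epsilon-o(\eta)$ in probability. The set is therefore $c$-overfitted, and the two groups differ by order $\eta\asymp\sqrt{d/N}$ in both gap and population loss.

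For part 3, give equal mass to $(p,\sigma)=(\eta,1)$ and $(p,\sigma)=(\eta/2,1/2)$, and take $\epsilon=0$. A model of either type belongs to the set exactly when $\bar\zeta\ge\eta$. The moderate deviation estimate for bounded i.i.d. variables gives
$$V(0)=e^{-(1+o(1))n\eta^2/2}\ge e^{-d}.$$
Every member has $G\ge\eta/2$. With probability at least $1/8$, the first model of a pair has $\sigma=1$, the second has $\sigma=1/2$, and the first has at least as large a value of $\bar\zeta$. Their gaps and their population losses then differ by at least $\eta/2$. □
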